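# A Spectral Conjugate Gradient Method With the Optimal Deterministic Dimension-Free Local Rate at Nonsmooth Minimizers With an Active Manifold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Spectral conjugate gradient (SCG) methods store only a few vectors, which makes them attractive for large problems. This paper determines how fast such a method, or any deterministic first-order method, can converge near a nonsmooth minimizer when the constants may not depend on the dimension. The objective is assumed to grow quadratically, to be smooth along a manifold, and to be sharp across it, with regularity estimates of the kind used by Davis and Jiang. Their randomized method reaches accuracy $\varepsilon$ in $O(\log^3(1/\varepsilon))$ oracle calls. We give a deterministic, parameter-free SCG method that needs $O(\log^2(1/\varepsilon))$ calls from a nearby starting point. We then prove that every deterministic first-order method needs $\Omega(\log^2(1/\varepsilon))$ calls on some strongly convex function of this class, in dimension $O(\log^4(1/\varepsilon))$. Hence no deterministic method has a dimension-free linear rate on the class. The upper bound is applied to nonsmooth models of portfolio selection and motion control under nondegeneracy conditions.

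**INDEX TERMS** Spectral conjugate gradient method, nonsmooth optimization, active manifold, oracle complexity, portfolio selection, motion control.

## I. INTRODUCTION

The problem treated here is

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is locally Lipschitz but need not be smooth or convex. An oracle call at $x$ returns $f(x)$ and one element $g(x)$ of the Clarke subdifferential $\partial f(x)$. SCG methods, introduced for smooth problems by Birgin and Martínez [1], search along directions

$$d_k=-\theta_kg_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k$ is the latest gradient.

Rivaie *et al.* [2] proposed a coefficient $\beta_k$ with denominator $\|d_{k-1}\|^2$, and Dai [3] gave its truncated form RMIL+. Awwal *et al.* [4] paired RMIL+ with a spectral parameter for which, whatever the step size,

$$g_k^Td_k=\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}\,\|g_k\|^2. \tag{3}$$

They applied the method to portfolio selection and robotic motion control. Their descent identity $g^Td=-\|g\|^2$ follows from (3) only if the previous direction satisfies $g^Td=-\|d\|^2$, and the two identities hold together only when $d=-g$. Keeping the second one leads to the shortest-residual directions of Wolfe [5] and Lemaréchal [6], which need no smoothness. Recent nonsmooth methods of conjugate gradient type include [7] and [8].

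Both applications in [4] become nonsmooth once short sales are penalized or exact tracking is enforced by a norm penalty. The objective is then typically smooth along an *active manifold* through the minimizer and sharp across it [9]. We ask how fast a method can converge in this situation.

The two extreme cases are classical. Gradient descent converges linearly on smooth strongly convex functions [10], and a subgradient method converges linearly at a sharp minimum of a convex function [11]. Neither rate depends on $n$.

In the mixed case, cutting-plane methods converge linearly on convex problems, but their cost grows with $n$ [12]. Han and Lewis [13] and Zhang and Sra [14] obtain linear convergence for certain functions with finitely many smooth pieces, with work that grows with the number of pieces. The best dimension-free result known to us is due to Davis and Jiang [15], whose randomized method needs $O(\log^3(1/\varepsilon))$ calls locally. Kong and Lewis [16] study this nearly linear behavior with an idealized Goldstein subgradient oracle. These results leave open whether a dimension-free linear rate is possible.

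We settle the question for deterministic methods. The contributions, all under Assumption A of Section II, are as follows.

- A deterministic, parameter-free SCG method with $O(n)$ storage is constructed. From a nearby starting point it needs $O(\log^2(1/\varepsilon))$ oracle calls, with constants independent of $n$ (Theorem 1).
- Every deterministic first-order method, whatever its storage, needs $\Omega(\log^2(1/\varepsilon))$ calls on some strongly convex function in dimension $O(\log^4(1/\varepsilon))$ (Theorem 2).
- The assumption is verified for nondegenerate nonsmooth versions of the two applications in [4].

Section II presents the method and Section III analyzes it. Section IV proves the lower bound. Sections V and VI treat the applications, and Section VII concludes. Arithmetic is exact throughout.

## II. NEW ALGORITHM

Given a direction $d$ and a new subgradient $g$, we use (2) with $\beta=1-\theta$ and choose $\theta\in[0,1]$ to make the new direction as short as possible:

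$$d^+=-\theta g+(1-\theta)d,\qquad \theta=\min\Big\{1,\max\Big\{0,\frac{d^T(d+g)}{\|d+g\|^2}\Big\}\Big\}. \tag{4}$$

This is the update of [5], [6]. It gives $g^Td^+\le-\|d^+\|^2$ independently of any line search.

One *sweep* of the method tries a slowly increasing sequence of step sizes, and corrects the direction by (4) whenever an Armijo test fails. A sequence of plain subgradient steps runs alongside. Quotients with a zero denominator are read as zero.

**Algorithm 1****Step 1.** Choose $x_1\in\mathbb R^n$ and set $j=1$.

**Step 2.** Let $4^i$ be the largest power of $4$ dividing $j$. Set $B=2^i$, $d_0=-g(x_j)$, $p_0=x_j$, and $t_k=2^{k/B-j}$ for $k=0,\dots,jB$.

**Step 3.** For $k=0,\dots,jB$, set $z_k=x_j+t_kd_k/\|d_k\|$. If

$$f(z_k)\le f(x_j)-\tfrac1{10}t_k\|d_k\|, \tag{5}$$

set $d_{k+1}=d_k$. Otherwise compute $d_{k+1}$ from $d_k$ and $g(z_k)$ by (4).

**Step 4.** For $k=0,\dots,jB$, set $p_{k+1}=p_k-t_kg(p_k)/\|g(p_k)\|$.

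**Step 5.** Let $x_{j+1}$ minimize $f(z)+\|z-x_j\|^3$ among all the points $z_k$ and $p_k$. Increase $j$ by one and return to Step 2.

Only the best candidate so far has to be stored. Since $p_0=x_j$, the values $f(x_j)$ are nonincreasing.

Let $\bar x$ be a local minimizer and put $f^*=f(\bar x)$. Let $M$ be a $C^2$ manifold through $\bar x$ on which $f$ is continuously differentiable. For $y\in M$, write $P_y$ and $Q_y$ for the orthogonal projectors onto the tangent and normal spaces. Write $G(y)$ for the Riemannian gradient of $f|_M$, a tangent vector.

*Assumption A:* There is $K\ge1$ such that each $z$ in the closed ball $U$ of radius $1/K$ about $\bar x$ has a unique nearest point $\pi(z)$ in $M$. For all $z\in U$, $g\in\partial f(z)$ and $y,y'\in M\cap U$:

- (A1) $\|g\|\le K$ and $f(z)-f^*\ge\|z-\bar x\|^2/K$.
- (A2) $\|z-\pi(z)-Q_y(z-y)\|\le K\|z-y\|^2$.
- (A3) $|f(y')-f(y)-G(y)^T(y'-y)|\le K\|y'-y\|^2$ and $\|y-\bar x\|/K\le\|G(y)\|\le K\|y-\bar x\|$.
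- (A4) $\|P_yg-G(y)\|\le K\|z-y\|$.
- (A5) $g^T(z-\pi(z))\ge\|z-\pi(z)\|/K$.

*Remark 1:* Estimates of this form underlie the analysis in [15]. Condition (A4) is known as strong (a)-regularity and (A5) as the aiming condition. The split into a normal and a tangent case, and the contraction of the normal component under (4), also come from [15]. That method gives every trial radius a logarithmic budget of updates. We follow the contraction from one radius to the next, so a constant number of updates per doubling suffices. Step 4 replaces the random sampling of [15].

## III. CONVERGENCE ANALYSIS

Consider a sweep starting at $x=x_j$, where $\|x-\bar x\|\le r_0$. The radius $r_0$ is small and depends only on $K$. Put

$$y=\pi(x),\quad D=\|x-y\|,\quad G=G(y),\quad s=\|G\|,\quad \Delta=f(x)-f^*.$$

Then $D\le r_0$, $s\le2Kr_0$ and $\Delta\le Kr_0$. The vector $x-y$ is normal to $M$ at $y$. We abbreviate $P=P_y$ and $Q=Q_y$.

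**Lemma 1:** *Suppose Assumption A holds and $\|z-\bar x\|\le1/(2K)$. Then*

$$\operatorname{dist}(z,M)/K\le f(z)-f(\pi(z))\le K\operatorname{dist}(z,M), \tag{6}$$

$$|f(\pi(z))-f(y)-G^T(z-y)|\le5K\|z-y\|^2, \tag{7}$$

$$D/K+s^2/K^3\le\Delta\le KD+K^3s^2. \tag{8}$$

*Proof:* Inequality (6) is trivial for $z\in M$. Otherwise, Lebourg's mean value theorem [17] gives $f(z)-f(\pi(z))=g^T(z-\pi(z))$, where $g$ is a subgradient at an interior point of the segment $[\pi(z),z]$. That point lies in $U$ and projects to $\pi(z)$. Thus (A5) and (A1) give (6).

Since $\|\pi(z)-y\|\le2\|z-y\|$, (A3) bounds $|f(\pi(z))-f(y)-G^T(\pi(z)-y)|$ by $4K\|z-y\|^2$. Since $QG=0$ and $\|G\|\le1$, (A2) gives $|G^T(z-\pi(z))|\le K\|z-y\|^2$. This proves (7).

Finally, (A1) and (A3) give $s^2/K^3\le f(y)-f^*\le K^3s^2$. Adding (6) at $z=x$ gives (8). ∎

The subgradient steps remove a fixed fraction of the gap due to the distance from $M$.

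**Lemma 2:** *Suppose Assumption A holds and $r_0$ is small enough. If $B>16K^6$ and $2^{-j}\le D/(8K^4)$, then some $p_k$ satisfies*

$$\|p_k-x\|\le2K^2D,\qquad f(p_k)\le f(x)-D/(2K).$$

*Proof:* Let $D_k=\operatorname{dist}(p_k,M)$ and $\tau=D/(4K^4)$. Suppose $p_k\in U$, $D_k>D/(4K^2)$ and $t_k\le\tau$. Then $t_k\le D_k/K^2$, and (A1), (A5) give

$$D_{k+1}^2\le D_k^2-2t_kD_k/K^2+t_k^2\le\big(D_k-t_k/(2K^2)\big)^2.$$

While these conditions persist, the steps taken have total length at most $2K^2D$. In particular the points stay in $U$.

There are $B$ step sizes in $(\tau/2,\tau]$, and their sum exceeds $2K^2D$. Hence there is a first $k$ with $D_k\le D/(4K^2)$, and $\|p_k-x\|\le2K^2D$. By (6) and (7),

$$f(p_k)\le f(y)+\frac{D}{4K}+3K^2sD+45K^5D^2\le f(y)+\frac{D}{2K}$$

for small $r_0$. By (6), $f(y)\le f(x)-D/K$, which finishes the proof. ∎

The conjugate directions make progress along $M$.

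**Lemma 3:** *Suppose Assumption A holds. There are $a\in(0,1)$ and $B_0$, depending only on $K$, with the following property for small $r_0$. If $B\ge B_0$, $D\le a^2s^2$ and $2^{-j}\le a^2s^2$, then some $z_k$ satisfies*

$$\|z_k-x\|\le as,\qquad f(z_k)\le f(x)-as^2/40.$$

*Proof:* Take $a\le1/(800K)$; it will be reduced once more below. Put

$$H=a^2s^2,\qquad \omega_k=H/t_k,\qquad \omega_*=1/(160K^3),$$

and let $r_0$ be so small that $s\le\omega_*/2$. We consider only indices with $H/\omega_*\le t_k\le as$. For these, $t_k^2\le H\le t_k$ and $t_k\le\omega_k\le\omega_*$.

Write $w_k=-d_k$, $g_k=g(z_k)$ and $n_k=\|Qw_k\|$. We omit the index $k$ where possible.

The vector $w$ is a convex combination of subgradients at $x,z_0,\dots,z_{k-1}$. These points and $z_k$ lie within $2t$ of $y$. By (A4),

$$\|Pw-G\|\le2Kt\le s/2,\qquad \|Pg-G\|\le2Kt.$$

Thus $s/2\le\|Pw\|\le3s/2$ and $G^Tw\ge s^2/2$. Moreover,

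$$E:=(Pw)^T(w-g)\quad\text{satisfies}\quad |E|\le6Ks\omega. \tag{9}$$

By (A2) and (7),

$$z-\pi(z)=-t\,Qw/\|w\|+e,\qquad \|e\|\le D+4Kt^2\le5KH, \tag{10}$$

$$\big|f(\pi(z))-f(y)+t\,G^Tw/\|w\|\big|\le20Kt^2. \tag{11}$$

We first record a sufficient condition for the Armijo test:

$$n\le s/2\ \text{ and }\ \operatorname{dist}(z,M)\le st/(40K)\quad\Longrightarrow\quad\text{(5) holds.} \tag{12}$$

Indeed, $\|w\|\le2s$ in this case. Then (6), (11) and $f(y)\le f(x)$ give

$$f(z)\le f(x)-st/4+st/40+st/40\le f(x)-t\|w\|/10.$$

Next we bound $n_{k+1}$ in three cases.

*Case 1: (5) holds.* Then $f(z)\le f(x)\le f(y)+KH$. By (6) and (11), $\operatorname{dist}(z,M)\le Kst+21K^2H$. By (10),

$$n/\|w\|\le Ks+26K^2\omega\le1/2.$$

Hence $\|w\|\le3s$, and $n_{k+1}=n_k\le3Ks^2+78K^2s\omega$.

*Case 2: (5) fails and $n\ge80K^3s\omega$.* Substituting (10) into (A5) gives

$$g^TQw\le-n/K+10K^2\omega(n+2s)\le-n/(2K).$$

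So $R:=(Qw)^T(w-g)\ge n/(2K)$, while (9) gives $|E|\le n/(4K)$. Since $\|w-g\|\le2K$ and $n\le K$, the parameter in (4) satisfies

$$\theta\ge n/(16K^3),\qquad \theta\|w-g\|^2\le R+E.$$

Consequently,

$$n_{k+1}^2\le n^2-2\theta R+\theta^2\|w-g\|^2\le n^2-\theta(R-E)\le q^2n^2,$$

where $q=(1-1/(64K^4))^{1/2}$.

*Case 3: (5) fails and $n<80K^3s\omega$.* Now $n\le s/2$, so (12) shows that $z\notin M$. By (A5), $\|g\|\ge1/K$, and therefore $\|w-g\|\ge1/(2K)$. It follows that

$$\|w_{k+1}-w_k\|\le\frac{n\|w-g\|+|E|}{\|w-g\|}\le n+12K^2s\omega.$$

Thus $n_{k+1}\le172K^3s\omega$.

With $C_1=172K^3$, the three cases give

$$n_{k+1}\le\max\{qn_k,\ C_1s(\omega_k+s)\}\quad\text{always}, \tag{13}$$

$$n_{k+1}\le\max\{qn_k,\ C_1s\omega_k\}\quad\text{if (5) fails}. \tag{14}$$

Choose $B_0$ so that $q\le2^{-2/B_0}$ and $q^{B_0-1}\le a$. Since $t_0\le H$, the first index under consideration has $\omega_k\ge\omega_*/2$. Also $n_k\le K$ and $\omega_{k+1}=2^{-1/B}\omega_k$. Induction with (13) yields

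$$n_k\le\max\{K(2\omega_k/\omega_*)^2,\ 2C_1s(\omega_k+s)\}.$$

Exactly $B$ indices have $t_k\in(as/2,as]$, and they have $\omega_k<2as$. At the first of them, $n_k\le C_2s^2$, where $C_2=\max\{16K/\omega_*^2,6C_1\}$ does not depend on $a$.

Suppose (5) fails at the first $B-1$ of these indices. At the last one, (14) gives $n_k\le C_2as^2$, and (10) gives

$$\operatorname{dist}(z_k,M)\le(2C_2+10K)\,a\,st_k.$$

If $a$ is small enough in terms of $K$, then (12) applies at this index.

So (5) holds at one of the $B$ indices. There $t_k>as/2$ and $\|d_k\|\ge s/2$, which gives the stated decrease. ∎

**Theorem 1:** *For each $K\ge1$ there are $r,c,C>0$, depending only on $K$, with the following property. If Assumption A holds and $\|x_1-\bar x\|\le r$, then for any choice of subgradients the first $J$ sweeps of Algorithm 1 use at most $7J^2$ oracle calls, and*

$$f(x_{J+1})-f^*\le Ce^{-cJ}.$$

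*In particular, $O(\log^2(1/\varepsilon))$ calls produce a point with $f\le f^*+\varepsilon$.*

*Proof:* Sweep $j$ uses at most $2jB+3$ calls. The values of $B$ in the first $J$ sweeps sum to at most $\sum_{i\ge0}2^iJ/4^i=2J$. The total is therefore at most $4J^2+3J\le7J^2$.

Consider a sweep with $\|x_j-\bar x\|\le r_0$ and $\Delta>0$. By (8), $\Delta$ is comparable to $D$ when $D>a^2s^2$, and to $s^2$ otherwise. Apply Lemma 2 in the first case and Lemma 3 in the second.

We obtain $c_1\in(0,1/2]$, $C_3$ and an integer $i$, depending only on $K$, with this property. If $4^i$ divides $j$ and $2^{-j}\le c_1\Delta$, some candidate $z$ has

$$f(z)\le f(x_j)-2c_1\Delta,\qquad \|z-x_j\|\le C_3\sqrt\Delta.$$

For small $r_0$ we have $\|z-x_j\|^3\le c_1\Delta$. Hence, whenever $4^i$ divides $j$,

$$f(x_{j+1})-f^*\le\max\{(1-c_1)\Delta,\ 2^{-j}/c_1\}. \tag{15}$$

It remains to control the location of the iterates. Assume $r_0\le1/(2K)$, and put $\Delta_0=\min\{r_0^2/K,(2K)^{-3}\}$ and $r=\Delta_0/K$. All gaps are at most $\Delta_0$. By (A1), every iterate in $U$ lies within $r_0$ of $\bar x$.

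If such an iterate is followed by one outside $U$, the step has length at least $1/(2K)$. Step 5 then gives $f(x_{j+1})\le f^*$, and the claimed bound is trivial from then on. Until that happens, (15) applies, and the gap after sweep $l4^i$ is at most $(1-c_1)^l/c_1$. ∎

## IV. LOWER COMPLEXITY BOUND

A *deterministic first-order method* selects each query point $X_i$ as an arbitrary function of the earlier oracle answers. Its output is counted as a query.

**Theorem 2:** *Let $m\ge2$ be an integer and $n\ge2m^4$. For every deterministic first-order method on $\mathbb R^n$ there are a $1$-strongly convex function $f$ and a subgradient oracle for it such that:*

1. *Assumption A holds with $K=40$, $M$ is a linear subspace, and $\|\bar x\|\le2^{-8m}$.*
2. *$f$ is continuously differentiable outside $M$, and none of $X_1,\dots,X_{m^2}$ lies in $M\setminus\{0\}$.*
3. *$f(X_i)-f^*\ge2^{-22m}$ for all $i\le m^2$.*

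By item 2, the oracle has no choice of subgradient at these queries, except at the origin.

The construction builds on the resisting oracle of Nemirovsky and Yudin [12] and the tridiagonal chains of Nesterov [10]. The new feature is that each answer mixes a tiny tangential component with a much larger, previously unseen normal component. The latter can be cancelled only by a constant factor per call. The next tangential coordinate stays hidden until this has been done, so each of $m$ coordinates costs $m$ calls.

### A. THE TEST FUNCTIONS

Put $N=m^2$ and $\rho=2^{-8m}$. Fix orthonormal vectors

$$e_j\ (1\le j\le m+1),\qquad b_i\ (1\le i\le N),\qquad h_{i,r}\ (1\le i\le N,\ 0\le r\le N).$$

There are at most $2N^2\le n$ of them. Let $M=\operatorname{span}\{e_j\}$, and write $x=u+v$ with $u\in M$ and $v\perp M$. Put $u_j=e_j^Tx$, and define the constant $u_0=\rho$.

Define a symmetric block diagonal matrix $A$ as follows. It is zero on $M$. On each chain $h_{i,0},\dots,h_{i,N}$ it is tridiagonal, with diagonal entries $3$ and off-diagonal entries $1$. On the remaining directions it is the identity. The seminorm $\nu(x)=(x^TAx)^{1/2}$ satisfies

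$$\|v\|\le\nu(x)\le\sqrt5\,\|v\|,\qquad \|Ax\|\le\sqrt5\,\nu(x).$$

Given $\delta_i\in(0,1/20]$, let $\psi$ and $\varphi_i$ be the convex $C^1$ functions that vanish near $-\infty$ and have derivatives

$$\psi'(t)=\min\{\rho,\max\{0,t\}\},\qquad \varphi_i'(t)=\min\{1,\max\{0,1+t/\delta_i\}\}.$$

Given points $x_1,\dots,x_N$, define

$$F(x)=\tfrac12\|x\|^2+\Phi(u,\nu(x))+\Theta(x), \tag{16}$$

where

$$\Phi(u,\nu)=4\nu+\sum_{j=0}^{m}\psi\big(u_j-u_{j+1}-\nu/N\big),$$

$$\Theta(x)=\nu(x)^2+\frac1N\sum_{i=1}^N\varphi_i\big(h_{i,0}^Tx-\nu(x-x_i)^2\big).$$

**Lemma 4:** *For all choices of the $x_i$ and $\delta_i$, the function $F$ is $1$-strongly convex, is $C^1$ outside $M$, and satisfies Assumption A with $K=40$. Its minimizer has norm at most $\rho$. Every point with $u_{m+1}=0$ has gap at least $2^{-22m}$.*

*Proof:* The function $\Phi$ is convex and $C^1$, with $3\le\partial\Phi/\partial\nu\le4$. So $\Phi(u,\nu(x))$ is convex in $x$.

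Each $\varphi_i$ is a supremum of affine functions with slopes $\gamma\in[0,1]$. For such $\gamma$, the function $\nu(x)^2-\gamma\nu(x-x_i)^2$ is convex. Hence $\Theta$ is convex. It is also $C^1$ and depends only on $v$. This proves the first two assertions.

The $i$-th term of the sum in $\Theta$ has gradient $\varphi_i'\cdot(h_{i,0}-2A(x-x_i))$. This vanishes unless $\nu(x-x_i)^2\le\|v\|+1/20$. Its norm is therefore at most $2$ when $v=0$, and at most $6$ when $\|v\|\le1$. In particular $\|\nabla\Theta\|\le2$ on $M$, so

$$F(u+v)-F(u)\ge3\nu(v)-2\|v\|\ge\|v\|.$$

By convexity this gives (A5), and it shows that the minimizer lies in $M$. Condition (A2) is trivial for a subspace.

The difference operator appearing in $\Phi$ has norm at most $2$, and $\psi'$ is $1$-Lipschitz. Thus $\nabla_uF$ is $5$-Lipschitz in $u$. Its Lipschitz constant in $v$ is at most $2\sqrt{5(m+1)}/N\le5$. This gives (A4) with constant $10$ and, together with strong convexity, (A3).

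Within distance $1$ of the minimizer, the tangential part of a subgradient has norm at most $10$. The normal part has norm at most $1+4\sqrt5+10+6<26$. Together with strong convexity, this gives (A1).

To locate the minimizer, define positive numbers by $\bar u_m=2\bar u_{m+1}$ and $\bar u_{j-1}=3\bar u_j-\bar u_{j+1}$ for $1\le j\le m$, scaled so that $\bar u_0=\rho$. Then $2\bar u_j\le\bar u_{j-1}\le3\bar u_j$. All differences $\bar u_j-\bar u_{j+1}$ lie in $(0,\rho)$, where $\psi'(t)=t$. The recursion is therefore exactly the stationarity condition for $F|_M$.

It follows that $\|\bar x\|\le\rho$ and $\bar u_{m+1}\ge\rho3^{-m-1}$. By strong convexity, a point with $u_{m+1}=0$ has gap at least $\frac12\rho^29^{-m-1}\ge2^{-22m}$. ∎

### B. THE RESISTING ORACLE

We may assume that the queries are distinct, since a repeated query can receive its earlier answer without being counted. We construct the points $x_i$, the numbers $\delta_i$, vectors $g_i$, and an isometry $O$ defined on $S_i=\operatorname{span}\{x_l,g_l:l\le i\}$. Start with $S_0=\{0\}$.

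When the method queries $X_i$, proceed as follows.

1. Write $X_i=Oy+\xi$ with $y\in S_{i-1}$ and $\xi\perp OS_{i-1}$. Set $x_i=y+\|\xi\|b_i$, and extend $O$ so that $Ox_i=X_i$.
2. Choose $\delta_i\in(0,1/20]$ with $\delta_i\le\nu(x_i-x_l)^2$ for all $l<i$.
3. Let $F_i$ be (16) with only the first $i$ terms of the sum in $\Theta$. Put $g_i=\nabla F_i(x_i)$. If $\nu(x_i)=0$, use the subgradient $0$ of $\nu$ in the chain rule.
4. Extend $O$ isometrically to $S_i$, and return $F_i(x_i)$ and $Og_i$.

We check inductively that this is well defined. Put $\hat g_l=g_l-x_l$. By construction,

$$x_i\in L_i:=\operatorname{span}\{\hat g_1,\dots,\hat g_{i-1},b_1,\dots,b_i\}. \tag{17}$$

Differentiating (16) gives

$$\hat g_l=\sum_{j=1}^{m+1}\sigma_{lj}e_j+Ay_l+\frac1N\sum_{p\le l}\gamma_{lp}h_{p,0}, \tag{18}$$

with $|\sigma_{lj}|\le\rho$, $y_l\in\operatorname{span}\{x_1,\dots,x_l\}$ and $\gamma_{lp}\in[0,1]$.

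These formulas show that $b_i\perp S_{i-1}$, so the extension in item 1 is isometric. Since $A$ advances a chain by at most one position, they also show that

$$h_{p,r}^Tx_l=0\quad\text{whenever }p+r\ge l. \tag{19}$$

In particular $\gamma_{ll}=\varphi_l'(0)=1$. Item 2 will be justified by the next lemma, which uses only the answers before the $i$-th.

**Lemma 5:** *Let $x=\sum_{l<i}\alpha_l\hat g_l+b$, where $b\in\operatorname{span}\{b_1,\dots,b_i\}$. For each integer $a$ with $1\le a\le i$,*

$$\sum_{a\le l<i}|\alpha_l|\le2N\,8^{\,i-a}\,\nu(x). \tag{20}$$

*Proof:* Put $T=i-a$. Define $c_{-1}=0$, $c_0=1$ and $c_{r+1}=-3c_r-c_{r-1}$, so that $|c_r|\le4^r$. For $a\le p<i$, let

$$\ell_p=\sum_{r=0}^Tc_rh_{p,r}.$$

Then $\|\ell_p\|\le2\cdot4^T$, and $\ell_p^TAh_{p,r}=0$ for $r<T$. By (19), $\ell_p^TAy_l=0$ for all $l<i$. Hence (18) gives

$$N\ell_p^Tx=\alpha_p+\sum_{p<l<i}\gamma_{lp}\alpha_l.$$

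The left side has modulus at most $2N4^T\nu(x)$. The tail sums $s_p=\sum_{p\le l<i}|\alpha_l|$ therefore satisfy

$$s_p\le2s_{p+1}+2N4^T\nu(x),\qquad s_i=0.$$

Iterating $T$ times gives (20). ∎

If $x\in L_i$ and $\nu(x)=0$, then (20) with $a=1$ forces $x=b$, and so $x=0$. Thus

$$L_i\cap M=\{0\}. \tag{21}$$

For $l<i$ the vector $x_i-x_l$ is a nonzero element of $L_i$. So $\nu(x_i-x_l)>0$, and item 2 can be carried out.

*Proof of Theorem 2:* After $N$ queries, extend $O$ to an orthogonal matrix and put $f(X)=F(O^TX)$.

For $i>l$, the argument of $\varphi_i$ at $x_l$ is $-\nu(x_l-x_i)^2\le-\delta_i$, by (19). There $\varphi_i$ and its derivative vanish. So all answers given were valid for $f$. Lemma 4 and (21) prove the first two assertions of the theorem.

Let $a_j$ be the first $l\le N$ for which $\hat g_l$ has a nonzero component along one of $e_j,\dots,e_{m+1}$. Put $a_j=\infty$ if there is none. Clearly $a_j\le a_{j+1}$. We claim that $a_{j+1}>a_j+m$ whenever $1\le j\le m$ and $a_{j+1}$ is finite.

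Suppose instead that $i=a_{j+1}\le a_j+m$. By (17), the coordinates $u_{j+1},\dots,u_{m+1}$ of $x_i$ vanish. Only the $\hat g_l$ with $l\ge a_j$ contribute to its coordinate $u_j$. By (18) and (20),

$$|u_j|\le2N8^m\rho\,\nu(x_i)\le\nu(x_i)/N,$$

because $2N^28^m\rho=2m^42^{-5m}\le1$.

Thus the terms of $\Phi$ with indices $j,\dots,m$ have nonpositive arguments at $x_i$, and their derivatives vanish. So $\hat g_i$ has no component along $e_{j+1},\dots,e_{m+1}$. This contradicts $i=a_{j+1}$ and proves the claim.

A finite $a_{m+1}$ would now exceed $m^2=N$, so $a_{m+1}=\infty$. Every $x_i$ therefore has $u_{m+1}=0$, and Lemma 4 gives the third assertion. ∎

**Corollary 1:** *Fix $K\ge40$ and let $r$ be as in Theorem 1. Consider all functions, in all dimensions, that satisfy Assumption A with $\|\bar x\|\le r$. The least number of oracle calls with which a deterministic method can guarantee $f\le f^*+\varepsilon$ is*

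$$\Theta\big(\log^2(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

*The same holds for the subclass of $1$-strongly convex functions.*

*Proof:* Theorem 1 with $x_1=0$ gives the upper bound. For the lower bound, apply Theorem 2 with the largest $m$ such that $2^{-22m}>\varepsilon$. For small $\varepsilon$ we have $2^{-8m}\le r$. ∎

## V. APPLICATION IN PORTFOLIO SELECTION

Both applications use the following criterion. It concerns a special case of the decomposable functions treated in [15], and we include a proof for completeness.

**Lemma 6:** *Near $\bar x$, let $f=f_0+S\circ\Gamma$, where $f_0$ and $\Gamma$ are $C^\infty$ and $S$ is finite, convex and positively homogeneous. Suppose $\Gamma(\bar x)=0$ and $\Gamma'(\bar x)$ is surjective. Suppose that, for some $\lambda$ in the interior of $\partial S(0)$, the function $\mathcal L=f_0+\lambda^T\Gamma$ is stationary at $\bar x$ and has a positive definite Hessian on $\ker\Gamma'(\bar x)$. Then Assumption A holds for some $K$, with $M$ given locally by $\Gamma=0$.*

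*Proof:* Put $\tilde S(w)=S(w)-\lambda^Tw$. Then $\tilde S(w)\ge\mu\|w\|$ for some $\mu>0$. Every subgradient at a nearby point $z$ has the form

$$g=\nabla\mathcal L(z)+\Gamma'(z)^T\xi,$$

where $\xi$ is bounded and $\xi^T\Gamma(z)=\tilde S(\Gamma(z))$.

The projection $\pi$ is smooth near $\bar x$, with derivative $P_y$ at $y\in M$, which gives (A2). The restriction $f|_M=\mathcal L|_M$ has a nondegenerate minimum, which gives (A3). The identities $P_y\Gamma'(y)^T=0$ and $G(y)=P_y\nabla\mathcal L(y)$ give (A4).

Let $e=z-\pi(z)$. Then $\Gamma(z)=\Gamma'(z)e+O(\|e\|^2)$. Since $e$ is normal, $\|\Gamma(z)\|\ge\mu'\|e\|$ for some $\mu'>0$. Hence

$$g^Te\ge\big(\mu\mu'-\|\nabla\mathcal L(z)\|-O(\|e\|)\big)\|e\|,$$

which gives (A5) near $\bar x$. As in (6), $f$ then grows linearly away from $M$. Combined with quadratic growth on $M$ and boundedness of $g$, this gives (A1). ∎

The minimum-variance portfolio computed in [4] contains short positions. Penalizing them, as in [18], leads to

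$$\min\ w^T\Sigma w+\tau\sum_i\max\{0,-w_i\}\quad\text{subject to}\quad\sum_iw_i=1, \tag{22}$$

with a positive definite covariance matrix $\Sigma$ and $\tau>0$. Eliminating one weight turns (22) into (1).

Let $\bar w$ be the solution, $\zeta$ the multiplier of the budget constraint, and $Z=\{i:\bar w_i=0\}$. Optimality gives $0\le(2\Sigma\bar w)_i-\zeta\le\tau$ for $i\in Z$. If these inequalities are strict, Lemma 6 applies with $\Gamma(w)=(w_i)_{i\in Z}$. This map is surjective on the budget hyperplane because some weight of $\bar w$ is nonzero.

From a nearby portfolio, Algorithm 1 therefore solves (22) to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ products with $\Sigma$, without being told $Z$. The constant depends on the data through $K$.

## VI. APPLICATION IN PLANAR ROBOTIC MOTION CONTROL

Let $\Omega:\mathbb R^n\to\mathbb R^2$ be the kinematic map of a planar arm with $n\ge2$ joints. Let $u^0$ be the current joint angles and $\hat v$ the next target. A step that penalizes both joint motion and tracking error solves

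$$\min_u\ \tfrac12\|u-u^0\|^2+\tau\|\Omega(u)-\hat v\|,\qquad\tau>0. \tag{23}$$

Suppose $\Omega'(u^0)$ has rank two and $\hat v$ is sufficiently close to $\Omega(u^0)$. Let $\bar u$ be the configuration nearest to $u^0$ with $\Omega(\bar u)=\hat v$. Its Lagrange multiplier $\lambda$ tends to zero as $\hat v\to\Omega(u^0)$. So $\|\lambda\|<\tau$, and the Hessian $I+O(\|\lambda\|)$ of the Lagrangian is positive definite.

Lemma 6 applies with $\Gamma=\Omega-\hat v$ and $S=\tau\|\cdot\|$. Thus $\bar u$ is a local minimizer of (23) that tracks the target exactly, and Theorem 1 holds near it. For a redundant arm ($n\ge3$), the active manifold consists of the joint motions that keep the end effector at $\hat v$.

## VII. CONCLUSION

Under Assumption A with a fixed constant $K\ge40$, the deterministic dimension-free local oracle complexity is $\Theta(\log^2(1/\varepsilon))$. A parameter-free SCG method with $O(n)$ storage attains this order. Smoothness alone and sharpness alone each permit a dimension-free linear rate, but for deterministic methods their combination does not.

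The optimality concerns the order in $\varepsilon$ and not the dependence on $K$. We have not tested Algorithm 1 numerically. The lower bound does not cover randomized methods, or classes with uniform bounds on third derivatives along $M$, and we do not know whether either permits a faster rate.
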